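# Nonparametric Regression with Errors in Variables When the Error Law Depends on the Covariate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Truong found the optimal rates for estimating a regression function when the covariate is observed with an independent error. We extend their theorem to errors that have a known conditional law given the true covariate and are conditionally independent of the response. We assume domination, regularity of the dependence, and completeness. All three hold for every independent error with a nonvanishing characteristic function. Under these conditions a corrected kernel estimator attains the Fan–Truong local and global rates, for both ordinary smooth and super smooth errors. Matching lower bounds hold under further conditions. In particular, let the error scale be a function of the covariate, bounded away from zero and infinity. The global minimax rates are then unchanged for double exponential errors with any Hölder scale, and for Cauchy errors with any scale having two bounded derivatives. For symmetric stable errors, the rates survive all small smooth perturbations of a constant scale if and only if the index is at most one.

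*AMS subject classification.* Primary 62G20. Secondary 62G08.

*Key words and phrases.* Errors in variables; Nonclassical measurement error; Deconvolution; Completeness; Optimal rates of convergence.

## 1 Introduction

The benchmark for nonparametric regression with a mismeasured covariate is the theorem of Fan and Truong (1993). Suppose that the regression function and the design density have $k$ bounded derivatives. The optimal rate is then $n^{-k/(2k+2\beta+1)}$ for ordinary smooth errors of order $\beta$, and $(\log n)^{-k/\beta}$ for super smooth errors. Later work supplied adaptive estimators [Comte and Taupin (2007), Chichignoud et al. (2017)] and local polynomial estimators [Delaigle, Fan and Carroll (2009)]. It also allowed the error law to change between observations [Delaigle and Meister (2007), Thiam (2026)]. In all of this work the error is independent of the quantity being measured.

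In practice the precision of a measurement often depends on the true value. Staudenmayer, Ruppert and Buonaccorsi (2008) and Sarkar et al. (2014) developed Bayesian deconvolution methods for this situation. Hu and Schennach (2008) proved identification using instruments and completeness, and Evdokimov and Zeleneev (2024) treated small nonclassical errors. The general theory of inverse problems gives rates once a link between the operator and a smoothness scale is postulated [Chen and Reiss (2011)]. We assume no such link, and derive the Fan–Truong rates from conditions on the conditional error law.

We observe $n$ independent copies of $(Y,Z)$, where $Y=X+\varepsilon$, and estimate $m(x)=E(Z\mid X=x)$. Given $X=x$, the error is independent of $Z$ and has a known law $P_x$ with characteristic function $\phi(x,t)$. The leading example is the *scale model*
$$\varepsilon=\sigma(X)\xi,\qquad 0<\inf\sigma\le\sup\sigma<\infty, \tag{1.1}$$
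where $\xi$ is independent of $(X,Z)$. The law of $Y$ is no longer a convolution. This raises three questions: (a) What replaces the deconvolution kernel? (b) When are the classical rates still attained? (c) Can the rates, or the permitted dependence, be improved?

For the first question, we show that it is enough to deconvolve with an $L_1$ error of at most $1/2$. A Neumann series then removes the bias that this error causes.

For the second, Theorems 1 and 2 give the classical rates under Conditions 1–3 below. Roughly, the part of $\log\phi(x,t)$ that depends on $x$ may grow at most linearly in $t$. Independent errors of every order are a special case. The regularity required in $x$ is unrelated to $k$, so the error law may be much rougher than the regression function.

For the third, Theorems 4 and 5 give lower bounds for a fixed dependent error law that is ordinary smooth, or super smooth of order at most one, under additional conditions. Theorem 6 shows that linear growth is a true threshold. For symmetric stable errors of index above one, an arbitrarily small variation of the scale can destroy identifiability.

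Section 2 defines the estimator and Section 3 gives its rates. Section 4 treats optimality, Section 5 contains remarks, and Section 6 contains the proofs.

## 2 Kernel estimators

For bounded $L$, write
$$TL(x)=E\{L(Y)\mid X=x\}=\int L(x+e)\,P_x(de).$$
Fix an even function $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Choose it so that $|\chi^{(j)}|\le C_s^{j+1}(j!)^s$ for all $j$ and every $s>1$, as the Denjoy–Carleman theorem permits. Put
$$K_\lambda(x)=\frac1{2\pi}\int\chi(t/\lambda)e^{itx}\,dt,\qquad \chi_1(t)=\chi(t)-\chi(2t).$$
The kernel $K_\lambda$ integrates to one, and all its higher moments vanish.

Let $h$ be a bandwidth. For independent errors, the usual deconvolution kernel $L_x$ solves $TL_x=K_{1/h}(\cdot-x)$ exactly. We ask only for a bounded Borel function $(x,y)\mapsto L_x(y)$ whose residual
$$R(x,x')=TL_x(x')-K_{1/h}(x'-x)$$
satisfies
$$\sup_x\int|R(x,x')|\,dx'\le\tfrac12. \tag{2.1}$$
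Let $R$ also denote the integral operator with this kernel. Let $\bar Z_i$ be $Z_i$ clipped to $[-h^{-k},h^{-k}]$, and set
$$\tilde f(x)=\frac1n\sum_iL_x(Y_i),\qquad \tilde g(x)=\frac1n\sum_iL_x(Y_i)\bar Z_i .$$
The estimator is
$$\hat m=\frac{\hat g}{\max(\hat f,B^{-1})},\qquad \hat f=\sum_{j\ge0}(-R)^j\tilde f,\qquad \hat g=\sum_{j\ge0}(-R)^j\tilde g, \tag{2.2}$$
where $B$ is the constant of Section 3. Both series converge uniformly.

We obtain (2.1) one frequency band at a time. With $\lambda$, $\lambda_0$ and $1/h$ powers of two, take
$$L_x=L_x^0+\sum_{\lambda_0<\lambda\le1/h}L_{\lambda,x},\qquad L_{\lambda,x}(y)=\operatorname{Re}\int_0^\infty\ell_{\lambda,x}(t)\frac{e^{it(y-x)}}{\phi(x,t)}\,dt. \tag{2.3}$$
When the dependence grows sublinearly in $t$, we use $\ell_{\lambda,x}(t)=\pi^{-1}\chi_1(t/\lambda)$. This amounts to freezing the error law at $x$. Linear growth requires a different choice, given in Lemma 6.1. The low-frequency term $L_x^0$ comes from Lemma 6.2. Freezing coefficients and summing a series of corrections is the idea of Levi's parametrix method for differential equations.

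## 3 Performance of kernel estimators

Fix an integer $k\ge1$, an interval $[a,b]$ and $B\ge1$. Let $\mathcal F$ be the class of laws of $(X,Z)$ such that
$$|m|,\ |m^{(k)}|,\ f_X,\ |f_X^{(k)}|\le B,\qquad E(Z^2\mid X)\le B,\qquad \min_{[a,b]}f_X\ge B^{-1},$$
where $f_X$ is the density of $X$. Norms of estimation errors are taken over $[a,b]$, and other norms over $\mathbb R$. The letters $c,C$ denote positive constants that may change from line to line.

We consider two lower bounds on the characteristic function, each holding for all $x$ and $t$ with some $\beta>0$.

- Super smooth of order $\beta$:
$$|\phi(x,t)|\ge c\exp(-C|t|^\beta). \tag{3.1}$$
- Ordinary smooth of order $\beta$:
$$|\phi(x,t)|\ge c(1+|t|)^{-\beta}. \tag{3.2}$$

Three conditions replace independence.

**Condition 1.** There is a finite measure $\nu$ with $P_x\le\nu$ for all $x$.

**Condition 2.** Put $\bar r=\min(|x-x'|,1)$. For some $0<\alpha<1$, one of the following holds for all $x,x'$ and $t>0$.

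(a) $\left|\partial_t^j\{\phi(x,t)/\phi(x',t)-1\}\right|\le C\bar r^{\alpha}t^{-j}$ for $j=0,1,2$.

(b) $\phi(x,t)/\phi(x',t)=\exp\{-[v(x)-v(x')]t+\psi(x,x',t)\}$, where for some $0<\theta<\pi/2$ and $0\le\gamma<\alpha$:

- $v$ is real, $v$ and $v''$ are bounded, and $|v'|\le s_0<\tan\theta$;
- $\psi(x,x',\cdot)$ is holomorphic on a neighborhood of the sector $\{t\neq0:|\arg t|\le\theta\}$, and $|\psi|\le C\bar r^\alpha(1+|t|)^\gamma$ on that sector.

Call an error model *complete* if the only bounded $f$ satisfying $\int f\,TL\,dx=0$ for all $L\in C_c^\infty$ is $f=0$ almost everywhere. The *hull* of $(P_x)$ consists of the models $(P'_x)$ such that, for some real sequence $x_j$, we have $P_{x+x_j}\to P'_x$ weakly for every $x$.

**Condition 3.** Every model in the hull is complete.

For independent errors, Conditions 1 and 2 are trivial. By Wiener's Tauberian theorem, Condition 3 then says exactly that $\phi$ has no zeros, which Fan and Truong also assume. More generally, suppose that (3.1) or (3.2) holds and that $P_x$ has weak limits at $\pm\infty$. Condition 3 then reduces to completeness of the model itself.

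### 3.1 Super smooth error distributions

**Theorem 1.** *Assume Conditions 1–3 and (3.1). Let $1/h$ be the largest power of two below $c_0(\log n)^{1/\beta}$, with $c_0>0$ small enough. Then*
$$\sup_{\mathcal F}E\sup_{a\le x\le b}|\hat m(x)-m(x)|^2=O\big((\log n)^{-2k/\beta}\big).$$
*Thus the rate $(\log n)^{-k/\beta}$ holds at every point of $[a,b]$ and in $L_p$ for $1\le p\le\infty$.*

### 3.2 Ordinary smooth error distributions

**Theorem 2.** *Assume Conditions 1–3 and (3.2), and let $h\asymp n^{-1/(2k+2\beta+1)}$. For every $1\le p<\infty$,*
$$\sup_{\mathcal F}\sup_{a\le x\le b}E|\hat m(x)-m(x)|^p=O\big(n^{-kp/(2k+2\beta+1)}\big).$$
*The same bound holds for $\sup_{\mathcal F}E\|\hat m-m\|_p^p$.*

**Remark 1.** Two conditional moments of $Z$ suffice for every $p$, because the response is clipped. The $L_p$ bound of Fan and Truong for ordinary smooth errors uses moments of an order that grows with $p$.

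### 3.3 Verifying the conditions

**Theorem 3.** *(i) Assume Conditions 1 and 2, and (3.1) or (3.2). There is $\delta>0$, depending only on $\nu$ and the constants in these assumptions, with the following property. If the Lévy distance between $P_x$ and $P_{x'}$ is at most $\delta$ whenever $|x-x'|\le1$, then Theorem 1 or 2, respectively, holds without Condition 3.*

*(ii) In the scale model with $\xi$ double exponential or Cauchy, Condition 3 holds for every uniformly continuous $\sigma$.*

**Remark 2.** The table gives the resulting upper rates in the scale model (1.1). "Slow" refers to the hypothesis of Theorem 3(i). Hölder conditions are uniform on $\mathbb R$.

| Law of $\xi$ | Regularity of $\sigma$ | Further hypothesis | Rate |
|---|---|---|---|
| Double exponential | Hölder, any exponent | none | $n^{-k/(2k+5)}$ |
| Gamma, shape $\beta$ | Hölder, any exponent | Condition 3, or slow | $n^{-k/(2k+2\beta+1)}$ |
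| Symmetric stable, index $\beta<1$ | Hölder, exponent $>\beta$ | Condition 3, or slow | $(\log n)^{-k/\beta}$ |
| Cauchy | $\sigma',\sigma''$ bounded | none | $(\log n)^{-k}$ |
| Logistic | $\sigma',\sigma''$ bounded | Condition 3, or slow | $(\log n)^{-k}$ |

Each density lies below an integrable decreasing function of $|e|$, which gives Condition 1. Condition 2 is checked as follows, with $\phi_\xi$ the characteristic function of $\xi$.

- In the first two rows, $s\mapsto\log\phi_\xi(e^s)$ has bounded derivatives of orders one to three. This gives (a).
- In the third row, (b) holds with $v=0$ and $\gamma=\beta$.
- In the fourth row, (b) holds with $v=\sigma$ and $\psi=0$.
- In the last row, $\phi_\xi(t)=\exp\{-\pi t+\kappa(t)\}$, where $t\kappa'(t)=1-2\pi t/(e^{2\pi t}-1)$. This is bounded in every sector $|\arg t|\le\theta<\pi/2$, so (b) holds with $v=\pi\sigma$ and $\gamma=0$.

**Remark 3.** Conditions 1–3 are preserved when an independent error with a nonvanishing characteristic function is added to $\varepsilon$. For Condition 3 this follows from Wiener's theorem. For example, the rate $(\log n)^{-k/2}$ is attained when an independent normal error is added to the error in the first or fourth row.

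## 4 Rate optimality

The lower bounds of Fan and Truong show that Theorems 1 and 2 cannot be improved over all admissible error models. A particular dependent error might still be more informative, since its law carries information about $X$. The next two theorems exclude this for a fixed error model. Put
$$\mathcal R_n(x_0)=\inf_{\check m}\sup_{\mathcal F}E|\check m(x_0)-m(x_0)|,\qquad \mathcal R_n=\inf_{\check m}\sup_{\mathcal F}E\|\check m-m\|_1,$$
where the infima are over all estimators. A lower bound on $\mathcal R_n$ applies to every $L_p$ loss. Throughout this section, $B$ exceeds a constant depending on $k,a,b$.

**Theorem 4.** *Let $0<\beta\le1$.*

*(i) Assume Condition 1, with $\int|e|^\delta\nu(de)<\infty$ for some $\delta>0$. Suppose that the functions $\phi(\cdot,t)$ extend holomorphically to a fixed disc about $x_0\in(a,b)$, and are bounded there by $C\exp(-c|t|^\beta)$. Then $\mathcal R_n(x_0)$ and $\mathcal R_n$ are at least $c(\log n)^{-k/\beta}$ for large $n$.*

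*(ii) In the scale model with $\xi$ symmetric stable of index $\beta$, the bound on $\mathcal R_n$ holds for every measurable $\sigma$.*

**Theorem 5.** *Assume Condition 1, and suppose that $P_x\ge\nu_0$ for all $x$ and some nonzero measure $\nu_0$. Suppose also that, for some $\beta>0$,*
$$|\partial_t^j\phi(x,t)|\le C_j(1+|t|)^{-\beta-j},\qquad x\in[a,b],\ j\ge0. \tag{4.1}$$
*Then $\mathcal R_n\ge cn^{-k/(2k+2\beta+1)}$ for large $n$.*

*The same bound holds for $\mathcal R_n(x_0)$, $x_0\in(a,b)$, if in addition $\phi$ and $\partial_t\phi$ have $\lceil\beta\rceil$ derivatives in $x$ on a fixed neighborhood of $x_0$, all bounded by $C(1+|t|)^{-\beta}$.*

Consequently, the first four rows of the table give exact global minimax rates under the hypotheses listed there. All five rows give exact local rates at $x_0$, and exact global rates, if $\sigma$ is also real analytic near $x_0\in(a,b)$.

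For symmetric stable errors of index $\beta\le1$, Theorems 3(i) and 4(ii) give the global minimax rate $(\log n)^{-k/\beta}$ for every $\sigma$ in a $C^2$ neighborhood of the constant 1. This fails for every larger index.

**Theorem 6.** *Let $\xi$ be symmetric stable of index $1<\beta\le2$, and let $x_0\in[a,b]$. For every $J$ and $\delta>0$ there is a smooth periodic $\sigma$, with $\|\sigma-1\|_{C^J}\le\delta$, for which $m(x_0)$ is not identifiable in the scale model. That is, two laws in $\mathcal F$ have different values of $m(x_0)$ and give the same law of $(Y,Z)$.*

The same threshold governs null controllability of the fractional heat equation [Micu and Zuazua (2006)]. Our proof uses infinite products as in the moment method of Fattorini and Russell (1971). For identifiability of normal location-scale mixtures, see Nguyen and Nguyen (2026).

## 5 Concluding remarks

- Under Conditions 1–3, independence plays no part in the Fan–Truong upper rates. They follow from a lower bound on $|\phi(x,t)|$ that is uniform in $x$.
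- The residual $R$ need not tend to zero. This is why a Hölder error law is compatible with rates for arbitrarily large $k$.
- Normal errors are fragile as well as slow. By Theorem 6, a small variation of their scale can destroy identifiability, even when that variation is known.
- The local lower bounds require smoothness of the error law in $x$. We prove no matching lower bound for an individual dependent super smooth model with $\beta>1$. Unknown error laws and adaptation to $k$ are not treated.

## 6 Proofs

### 6.1 Proof of Theorems 1 and 2

The first lemma handles high frequencies and the second handles low frequencies.

**Lemma 6.1.** *Under Condition 2 there are $\eta,C>0$ and, for all large $\lambda$, functions $\ell_{\lambda,x_0}(t)$, Borel in $(x_0,t)$, such that*
$$\sup_{x_0}\big\|TL_{\lambda,x_0}-(K_\lambda-K_{\lambda/2})(\cdot-x_0)\big\|_1\le C\lambda^{-\eta}.$$
*In case (a), and in case (b) with constant $v$, we may take $\ell_{\lambda,x_0}(t)=\pi^{-1}\chi_1(t/\lambda)$. Otherwise $\ell_{\lambda,x_0}$ is supported in $[0,C\lambda]$ and bounded by $e^{C\lambda}$. All constants depend only on those in Condition 2.*

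**Proof.** Let $W(z)=\pi^{-1}\int_0^\infty\chi_1(t)e^{itz}dt$, so that $(K_\lambda-K_{\lambda/2})(x)=\operatorname{Re}\lambda W(\lambda x)$. Integrating by parts $j$ times and optimizing over $j$ gives
$$|W(z)|+|W'(z)|\le C\exp\{-|z|^\alpha+2(\operatorname{Im}z)_-\},\qquad z\in\mathbb C. \tag{6.1}$$
Write $r=|x-x_0|$, $\bar r=\min(r,1)$ and $\ell=\ell_{\lambda,x_0}$. By (2.3),
$$TL_{\lambda,x_0}(x)=\operatorname{Re}\int_0^\infty\ell(t)e^{it(x-x_0)}\frac{\phi(x,t)}{\phi(x_0,t)}\,dt. \tag{6.2}$$

In case (a), two integrations by parts show that replacing the ratio by 1 changes (6.2) by at most $Cr^\alpha\lambda(1+\lambda r)^{-2}$. The integral of this bound is $O(\lambda^{-\alpha})$, as required.

In case (b), the integrand in (6.2) is $\ell(t)e^{it\zeta(x)}e^{\psi(x,x_0,t)}$, where
$$\zeta(x)=x-x_0+i\{v(x)-v(x_0)\}.$$
Let $\Omega$ be the closed region above this curve. Choose $M\ge\max(1,2\|v\|_\infty,\|v''\|_\infty)$. Put $\Pi=\{\operatorname{Im}z\ge-M-2\}$ and $s=v'(x_0)$.

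*Step 1: a phase adapted to the curve.* We construct a rational function $\Theta$, whose only pole on the Riemann sphere is $-i(M+3)$, such that
$$\Theta(0)=0,\qquad\Theta'(0)=\frac1{1+is},\qquad \operatorname{Im}\Theta\ge0\ \text{ and }\ |\Theta(z)|\ge c\min(|z|,1)\ \text{ on }\Omega. \tag{6.3}$$

The region $\Omega$ is contained in
$$E_s=\{z:\operatorname{Im}z\ge\max(s\operatorname{Re}z-M(\operatorname{Re}z)^2,\,-M)\}.$$
Define $\Theta_1$ by $1/\Theta_1(z)=(1+is)/z-i(M+1)$. On $E_s\setminus\{0\}$,
$$\operatorname{Im}\frac1{\Theta_1}=\frac{s\operatorname{Re}z-\operatorname{Im}z}{|z|^2}-M-1\le-1.$$
Hence $\operatorname{Im}\Theta_1\ge|\Theta_1|^2$ and $c\min(|z|,1)\le|\Theta_1|\le1$ on $E_s$. In particular, the pole $z_s=(s-i)/(M+1)$ lies outside $E_s$.

To remove this pole, fix $s_*\in[-s_0,s_0]$. Let $E=E_{s_*}-i\delta$, with $0<\delta<1$ so small that $z_{s_*}\notin E$. The set $E\cup\{z_{s_*},\infty\}$ is compact in the sphere and has connected complement. By Runge's theorem, there is a rational function $G$, with its only pole at $-i(M+3)$, that is arbitrarily close to 0 on $E$ and to 1 at $z_{s_*}$. Subtracting a constant, we may assume $G(0)=0$.

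Since $E$ contains a neighborhood of 0, Schwarz's lemma makes $|G(z)|/\min(|z|,1)$ arbitrarily small on $E$. For $s$ near $s_*$ we therefore have $E_s\subset E$ and $|G/G(z_s)|\le|\Theta_1|/2$ on $E_s$. The function
$$\Theta=\Theta_1\{1-G/G(z_s)\}$$
has no pole at $z_s$, and satisfies $|\Theta-\Theta_1|\le|\Theta_1|^2/2$ on $E_s$. This proves (6.3).

Finitely many such neighborhoods cover $[-s_0,s_0]$. Thus $\Theta$ can be chosen Borel in $x_0$, with $c$ uniform and with $\Theta,\Theta',\Theta''$ uniformly bounded on $\Pi$.

*Step 2: definition of $\ell$.* If $v$ is not constant, put
$$H(z)=\Big(1-\frac{iz}{M+3}\Big)^{-4}\lambda W(\lambda\Theta(z)).$$
On $\Pi$ we have $|H(z)|\le e^{C\lambda}(1+|z|)^{-4}$. By the Paley–Wiener theorem,
$$H(z)=\int_0^\infty\ell^*(t)e^{itz}dt,\qquad \ell^*(t)=\frac1{2\pi}\int H(z)e^{-itz}dz,$$
for $z$ in the interior of $\Pi$. The second integral may be taken along any horizontal line in $\Pi$. The lowest line gives $|\partial_t^j\ell^*(t)|\le e^{C\lambda-(M+2)t}$ for $j\le2$.

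Set $\ell(t)=\ell^*(t)\chi(t/(C_1\lambda))$. We have $|e^{it\zeta(x)}|\le e^{Mt}$. By Cauchy's estimates, $e^\psi$ and its first two $t$-derivatives are at most $Ce^t$ for $t\ge1$. For large $C_1$, two integrations by parts therefore show that replacing $\ell$ by $\ell^*$ changes (6.2) by at most $Ce^{-\lambda}(1+r)^{-2}$.

If $v$ is constant, put $H(z)=\lambda W(\lambda z)$ and $\ell=\ell^*=\pi^{-1}\chi_1(\cdot/\lambda)$.

In both cases it remains to study $H(\zeta(x))+I(x)$, where
$$I(x)=\int_0^\infty\ell^*(t)e^{it\zeta(x)}(e^{\psi(x,x_0,t)}-1)\,dt.$$
Also in both cases, for $z\in\Omega$ and $0\le d\le1$,
$$|H(z-id)|\le C\lambda(1+|z|)^{-4}\exp\{-c(\lambda\min(|z|,1))^\alpha+C\lambda d\}. \tag{6.4}$$
For constant $v$ this follows from (6.1). Otherwise it follows from (6.1), (6.3) and the bound on $\Theta'$.

*Step 3: the main term.* We claim that
$$\int|H(\zeta(x))-\lambda W(\lambda(x-x_0))|\,dx\le C/\lambda.$$
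For constant $v$ the integrand is zero. Otherwise $\Theta(\zeta(x))=x-x_0+O(r^2)$. For $r$ below a small constant, the segment joining $\Theta(\zeta(x))$ to $x-x_0$ lies in the closed upper half-plane, at distance at least $r/2$ from 0. By (6.1), the integrand is then at most $C\lambda(r+\lambda r^2)e^{-c(\lambda r)^\alpha}$, which has integral $O(1/\lambda)$. By (6.1) and (6.4), the remaining $x$ contribute $O(e^{-c\lambda^\alpha})$.

*Step 4: the remainder.* Fix $x$. Put $u=(1+\lambda\bar r)^\alpha$ and $d=c_1u/\lambda$, with $c_1$ small. Compute $\ell^*$ along the horizontal line through $\zeta(x)-id$. This gives
$$\ell^*(t)e^{it\zeta(x)}=e^{-td}\{\ell_+(t)+\ell_-(t)\},\qquad \ell_\pm(t)=\frac1{2\pi}\int_{\pm w>0}H(\zeta(x)-id+w)e^{-itw}dw .$$

The function $\ell_+$ is bounded and holomorphic in the lower half-plane, and continuous up to the real axis. In its contribution to $I(x)$ we may rotate the $t$-contour to $\arg t=-\theta$, because $e^{-td}$ dominates $e^\psi$. For $t$ on that ray, rotate the $w$-contour to $\arg w=\theta$. This is allowed because $|e^{-itw}|\le1$ throughout the rotation and $H(z)=O(|z|^{-4})$.

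Since $\tan\theta>s_0$, points on the new ray satisfy $\zeta(x)+w\in\Omega$ and $|\zeta(x)+w|\ge c(r+|w|)$. For small $c_1$, (6.4) now yields
$$|\ell_+(t)|\le Ce^{-c_2u}(1+r)^{-2},\qquad\arg t=-\theta.$$
The same bound holds for $\ell_-$ on $\arg t=\theta$, using the ray $\arg w=\pi-\theta$.

For $|t|=\lambda\tau$, Condition 2 gives $|\psi|\le C\lambda^{\gamma-\alpha}u(1+\tau)$. Since $|e^\psi-1|\le|\psi|e^{|\psi|}$,
$$|I(x)|\le\frac{C\lambda^{1+\gamma-\alpha}e^{-c_2u}}{(1+r)^2}\int_0^\infty u(1+\tau)\exp\{C\lambda^{\gamma-\alpha}u(1+\tau)-c_1u\tau\cos\theta\}\,d\tau .$$
For large $\lambda$ this is at most $C\lambda^{1+\gamma-\alpha}e^{-c_2u/2}(1+r)^{-2}$. Its integral over $x$ is $O(\lambda^{\gamma-\alpha})$. The lemma follows with $\eta=\alpha-\gamma$. ∎

**Lemma 6.2.** *Assume Conditions 1–3, and let $K\in L_1$. There is a finite set $\mathcal L\subset C_c^\infty$ such that, for every $x_0$, some $L\in\mathcal L$ satisfies*
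$$\|T[L(\cdot-x_0)]-K(\cdot-x_0)\|_1\le\tfrac14 .$$

**Proof.** Choose a sequence $L^{(1)},L^{(2)},\dots$ in $C_c^\infty$ such that every member of $C_c^\infty$ is a uniform limit of terms supported in a common compact set. If the lemma fails, there are points $x_j$ at which none of $L^{(1)},\dots,L^{(j)}$ works.

By Condition 1 the laws $P_x$ are tight. By Condition 2 each $\phi(\cdot,t)$ is uniformly continuous. A diagonal argument therefore gives a subsequence along which $P_{x+x_j}\to P'_x$ weakly for all $x$, and $P'_x\le\nu$.

Let $T'$ be the operator of the limit model. By Condition 3 and the Hahn–Banach theorem, $T'(C_c^\infty)$ is dense in $L_1$. Since $\|T'L\|_1\le\nu(\mathbb R)\|L\|_1$, some $i$ satisfies $\|T'L^{(i)}-K\|_1<1/4$.

The functions $x\mapsto\int L^{(i)}(x+e)P_{x+x_j}(de)$ converge pointwise to $T'L^{(i)}$. They are dominated by the integrable function $\int|L^{(i)}(x+e)|\nu(de)$, so they converge in $L_1$. Thus $L^{(i)}$ works at $x_j$ for large $j$ in the subsequence, which is a contradiction. ∎

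**Proof of Theorems 1 and 2.** Choose $\lambda_0$ so large that the bounds of Lemma 6.1 sum to at most $1/4$ over dyadic $\lambda>\lambda_0$. Apply Lemma 6.2 to $K_{\lambda_0}$. Let $L^0_x=L(\cdot-x)$, where $L$ is the first member of $\mathcal L$ that works at $x$. The kernels $K_\lambda$ telescope, so (2.3) satisfies (2.1).

Put $g=mf_X$ and $\bar g=E(\bar Z\mid X=\cdot)f_X$. The second-moment bound gives $\|\bar g-g\|_\infty\le B^2h^k$. The Landau–Kolmogorov inequalities give $\|g^{(k)}\|_\infty\le C$. Hence
$$\|K_{1/h}*\bar g-\bar g\|_\infty\le Ch^k.$$
By conditional independence, $E\tilde g=K_{1/h}*\bar g+R\bar g$. Therefore
$$\hat g-\bar g=\sum_{j\ge0}(-R)^j\big[(\tilde g-E\tilde g)+(K_{1/h}*\bar g-\bar g)\big]. \tag{6.5}$$
The same identity holds for $\hat f-f_X$, with $\bar Z$ replaced by 1. On $[a,b]$,
$$|\hat m-m|\le B|\hat g-g|+B^2|\hat f-f_X|.$$
It thus suffices to bound $\hat g-g$.

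*Super smooth case.* If $v$ is not constant, some $\phi(x,\cdot)$ decays exponentially, so (3.1) forces $\beta\ge1$. In every case, then, Lemma 6.1 and Fourier inversion for the members of $\mathcal L$ give
$$L_x(y)=\int a_x(t)e^{ity}dt,\qquad\int\sup_x|a_x(t)|\,dt\le\exp(Ch^{-\beta}).$$
For each $t$, the average of $\bar Z_je^{itY_j}$ has variance at most $B/n$. Minkowski's inequality gives
$$E\sup_x|\tilde g-E\tilde g|^2\le Bn^{-1}\exp(2Ch^{-\beta}),$$
which is $O(n^{-1/2})$ for small $c_0$. By (2.1), the series in (6.5) at most doubles the supremum norm. This proves Theorem 1.

*Ordinary smooth case.* Here (3.2) forces $v$ to be constant in case (b). Hence $\|L_x\|_2\le Ch^{-\beta-1/2}$ and $\|L_x\|_\infty\le Ch^{-\beta-1}$. Condition 1 gives
$$E\{L_x(Y)^2\bar Z^2\}\le B^2\nu(\mathbb R)\|L_x\|_2^2.$$
By Bernstein's inequality, uniformly in $x\in\mathbb R$,
$$\big(E|\tilde g(x)-E\tilde g(x)|^p\big)^{1/p}\le C_p\big(n^{-1/2}h^{-\beta-1/2}+n^{-1}h^{-\beta-1-k}\big)\le C_ph^k .$$
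By Minkowski's inequality and (2.1), $R$ has norm at most $1/2$ on random functions $U$ equipped with the norm $\sup_x(E|U(x)|^p)^{1/p}$. Theorem 2 now follows from (6.5). ∎

### 6.2 Proof of Theorem 3

(i) The number $\lambda_0$ depends only on the constants in Condition 2. Condition 3 was used only in Lemma 6.2, for the fixed function $K_{\lambda_0}$.

Suppose that no $\delta$ ensures the conclusion of that lemma. For each $j$ there are then a model with $\delta=1/j$ and a point $x_j$ at which none of $L^{(1)},\dots,L^{(j)}$ works. Translate $x_j$ to the origin. By tightness, a subsequence of the translated models converges to a model whose law does not depend on $x$. Its characteristic function has no zeros, by (3.1) or (3.2). It is therefore complete by Wiener's theorem. The last two paragraphs of the proof of Lemma 6.2 give a contradiction.

(ii) From now on, $Af$ denotes the function defined by $\int L\,Af=\int f\,TL$. Thus $Af_X$ is the density of $Y$, and $|Af|\le|f|*\nu$.

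By the Arzelà–Ascoli theorem, the hull consists of scale models with continuous scales. It suffices to show, for each of them, that a bounded real $f$ with $Af=0$ must vanish.

*Double exponential errors.* The density $p_\sigma$ of scale $\sigma$ satisfies $\sigma^2p_\sigma''=p_\sigma-\delta_0$. Hence, for every bounded $f$ and with $q=f/\sigma^2$,
$$(Af)''=Aq-q$$
in the sense of distributions. If $Af=0$, then $q=Aq$. Applying the identity to $|f|$ gives
$$(A|f|)''=A|q|-|Aq|\ge0.$$
A bounded convex function on $\mathbb R$ is constant, so $A|q|=|Aq|$. The kernel of $A$ is strictly positive, so $q$, and hence $f$, has one sign. Then $Af=0$ forces $f=0$.

*Cauchy errors.* Put $z(x)=x+i\sigma(x)$ and consider the Green potential
$$U(w)=\int\log\left|\frac{w-\overline{z(x)}}{w-z(x)}\right|f(x)\,dx .$$
For $w=y+is$ with $s\ge0$, the logarithm equals
$$\frac12\log\Big(1+\frac{4s\sigma(x)}{(y-x)^2+(s-\sigma(x))^2}\Big).$$
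It follows that $U$ is bounded and continuous. It is harmonic off the curve $z$ and its reflection.

On the real axis, $U=0$ and $\partial_sU=2\pi Af=0$. By unique continuation, $U$ vanishes between the two curves, and hence on them. The maximum principle for bounded harmonic functions shows that it also vanishes above the curve $z$. In the upper half-plane, $-\Delta U/(2\pi)$ is the image of $f(x)\,dx$ under $z$. Therefore $f=0$. ∎

### 6.3 Proof of Theorems 4 and 5

Let $f_0$ be the standard Cauchy density. For $|f|\le f_0$, let $Q_f$ be the law of $(Y,Z)$ when $f_X=f_0$, $Z\in\{-1,1\}$ and $m=f/f_0$. Its density is $(Af_0\pm Af)/2$. Hence
$$\mathrm{TV}(Q_f,Q_0)=\tfrac12\|Af\|_1,\qquad\chi^2(Q_f,Q_0)=\int\frac{(Af)^2}{Af_0}. \tag{6.6}$$
If $f$ is supported in $[a,b]$ and has small $C^k$ norm, the underlying law belongs to $\mathcal F$. The Fourier transform of $Af$ is
$$\Phi_f(t)=\int f(x)e^{itx}\phi(x,t)\,dx.$$
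We use Le Cam's two-point lemma and Fano's lemma, as in Tsybakov (2009, Chapter 2).

For the counting arguments, fix a nonzero $\Psi\in C_c^\infty(0,1)$. For $\omega\in\mathbb R^D$ put
$$f_\omega(x)=\sum_{j=1}^D\omega_j\Psi\Big(D\,\frac{x-a}{b-a}-j+1\Big).$$
Then $\|f_\omega\|_1=cD^{-1}\sum|\omega_j|$. For $\omega\in[-1,1]^D$ we also have $\|f_\omega\|_2\le C$ and $\|f_\omega\|_{C^k}\le CD^k$.

**Proof of Theorem 4.** The moment condition of part (i) also holds in part (ii), with any $\delta<\beta$. For uniformly bounded $f$ supported in $[a,b]$ and all large $S$, it gives
$$\|Af\|_1\le S\|\Phi_f\|_1+CS^{-\delta}.$$
Take $N=C_2\log n$ with $C_2$ large. We shall find such an $f$ satisfying
$$\|\Phi_f\|_1\le Ce^{-cN},\qquad\|f\|_{C^k}\le CN^{k/\beta},\qquad\|f\|_1\ge c, \tag{6.7}$$
and also $|f(x_0)|\ge c$ in part (i). Choosing $S=n^{2/\delta}$ then gives $\|Af\|_1\le1/n$. Le Cam's lemma, applied to the perturbations $0$ and $cN^{-k/\beta}f$, proves the theorem.

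(i) Take $x_0=0$ to simplify notation. Choose $\rho\le1$ so that the disc of radius $2\rho$ lies in the given disc and $[-2\rho,2\rho]\subset[a,b]$. Put $\lambda=N^{1/\beta}$. Let $e_\lambda$ be the convolution of the indicator of $[-\rho/2,\rho/2]$ with the centered normal density of variance $1/\lambda$. This function is entire, and
$$|e_\lambda(x+iy)|\le\exp\{\lambda y^2/2-\lambda(|x|-\rho/2)_+^2/2\}.$$
Set $f(x)=\chi(x/\rho)e_\lambda(x)\cos\lambda x$.

Suppose that $|t|\le\lambda/2$. In the terms of $\Phi_f(t)$ containing $e^{\pm i\lambda x}$, replace $[-\rho,\rho]$ by the other three sides of a rectangle of height $\pm\rho/2$. On these sides, and on the real set $|x|\ge\rho$, the integrand is at most $Ce^{-c\lambda}e^{-c|t|^\beta}$. For $|t|>\lambda/2$, use $|\Phi_f(t)|\le Ce^{-c|t|^\beta}$. Since $\beta\le1$, the first bound in (6.7) follows. The other requirements are immediate.

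(ii) Put $e_t(x)=\exp\{itx-\sigma(x)^\beta t^\beta\}$. We first show that a linear space of dimension $O(N^{1/\beta})$ approximates every $e_t$, $t\ge0$, within $e^{-N}$ uniformly on $[a,b]$. For $t\ge t_N=CN^{1/\beta}$, the zero function suffices.

If $\beta=1$, the remaining $e_t$ are approximated by polynomials of degree $CN$ in $x+i\sigma(x)$.

If $\beta<1$, we expand in $t$ and take the span of the coefficients, which are functions of $x$. There are three ranges.

- For dyadic $\lambda\in[1,t_N]$, the function $t\mapsto e_t(x)$ is holomorphic and bounded by $e^{C\lambda}$ on $|t-3\lambda/2|\le\lambda$. So $C(\lambda+N)$ Taylor terms suffice on $[\lambda,2\lambda]$.
- With $t=e^{-s}$, the function is bounded and holomorphic on $\operatorname{Re}s>-1$. So $CN$ Taylor terms in $s$ suffice on $[0,1]$, and on each dyadic interval up to $s=CN$.
- For $s\ge CN$, the constant function 1 suffices.

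The total dimension is $O(t_N+N\log N)=O(N^{1/\beta})$.

Choose $D\asymp N^{1/\beta}$ so that orthogonality of $f_\omega$ to this space imposes at most $D/2$ real linear constraints. An extreme point of the resulting section of $[-1,1]^D$ has at least $D/2$ coordinates equal to $\pm1$. For that point,
$$|\Phi_{f_\omega}(t)|\le C\min(e^{-N},e^{-c|t|^\beta}),$$
so $f_\omega$ satisfies (6.7). ∎

**Proof of Theorem 5.** We have $Af_0(y)\ge(f_0*\nu_0)(y)\ge c/(1+y^2)$. By (6.6) and Parseval's identity,
$$\chi^2(Q_f,Q_0)\le C(\|\Phi_f\|_2^2+\|\Phi_f'\|_2^2). \tag{6.8}$$

*Global bound.* Let $\Delta_1=[0,2]$, and let $\Delta_\lambda=[\lambda,2\lambda]$ for $\lambda=2,4,\dots$. For $\omega\in[-1,1]^D$, write $\Phi=\Phi_{f_\omega}$. We claim that
$$\|\Phi^{(j)}\|_{L_2(\Delta_\lambda)}\le C_j\lambda^{-\beta}. \tag{6.9}$$
Multiply $\Phi^{(j)}$ by a smooth cutoff of $\Delta_\lambda$ at scale $\lambda$. By (4.1) and two integrations by parts, the inverse Fourier transform of the product is at most
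$$C_j\lambda^{-\beta}\int|f_\omega(x)|\,\lambda(1+\lambda|y-x|)^{-2}dx.$$
Young's inequality gives (6.9).

Fix an integer $J>2\beta+1$. For each $\lambda\le c_3D$, divide $\Delta_\lambda$ into $\lceil(c_3D\lambda)^{1/2}\rceil$ equal pieces. Require $\Phi,\dots,\Phi^{(J-1)}$ to vanish at their left endpoints. For small $c_3$, these constraints define a subspace $V\subset\mathbb R^D$ of dimension $D'\ge D/2$.

For $\omega\in V\cap[-1,1]^D$, repeated integration on each piece and (6.9) give
$$\|\Phi\|_{L_2(\Delta_\lambda)}+\|\Phi'\|_{L_2(\Delta_\lambda)}\le C(\lambda/D)^{(J-1)/2}\lambda^{-\beta},\qquad\lambda\le c_3D.$$
Use (6.9) for the other blocks, and conjugate symmetry for negative $t$. Summing gives $\|\Phi\|_2+\|\Phi'\|_2\le CD^{-\beta}$.

Vaaler (1979) proved that every $D'$-dimensional central section of $[-1,1]^D$ has volume at least $2^{D'}$. A $D'$-dimensional ball of radius $(D'/(2\pi e))^{1/2}$ has volume at most one. So $V\cap[-1,1]^D$ contains at least $2^{D'}$ points at mutual Euclidean distance at least $c\sqrt D$. Their coordinates are bounded, so their $\ell_1$ distances are at least $cD$.

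Take $D\asymp n^{1/(2k+2\beta+1)}$ and use the perturbations $c_4D^{-k}f_\omega$ at these points. The regression functions are separated by $cD^{-k}$ in $L_1$. By (6.8), each sample law has Kullback–Leibler divergence at most $Cc_4^2nD^{-2k-2\beta}\le Cc_4^2D$ from $Q_0^n$. For small $c_4$, Fano's lemma gives $\mathcal R_n\ge cD^{-k}$.

*Local bound.* Now let $J=\lceil\beta\rceil$. Choose $\Psi_0\in C_c^\infty$ with $\Psi_0^{(J)}(0)\ne0$, and put $f(x)=\Psi_0^{(J)}((x-x_0)/h)$. Integrate by parts in $x$, either $J$ times onto $e^{itx}\phi$ or once in the opposite direction. This gives
$$|\Phi_f(t)|+|\Phi_f'(t)|\le C\min\{h^{J+1}(1+|t|)^{J-\beta},\ |t|^{-1-\beta}\}.$$
Splitting the integral at $|t|=1/h$, we obtain from (6.8) that $\chi^2(Q_{ch^kf},Q_0)\le Ch^{2k+2\beta+1}$. Le Cam's lemma with $h=n^{-1/(2k+2\beta+1)}$ completes the proof. ∎

### 6.4 Proof of Theorem 6

Let $v_1$ be smooth and $2\pi$-periodic, with $v_1(x)=x$ on $[-1,1]$. Put $\sigma=(1+\tau v_1)^{1/\beta}$, with $\tau>0$ so small that $\|\sigma-1\|_{C^J}\le\delta$. Write $z(t)=it-\tau|t|^\beta$. For a Schwartz function $f$ supported in $[-1,1]+2\pi\mathbb Z$,
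$$\Phi_f(t)=e^{-|t|^\beta}\int_{-1}^1F(x,t)e^{z(t)x}dx,\qquad F(x,t)=\sum_{l\in\mathbb Z}f(x+2\pi l)e^{2\pi ilt}. \tag{6.10}$$

Take a nonzero $\Psi\in C_c^\infty(0,1)$. For $t$ in a small complex neighborhood of its support, each $z(t+j)$ continues holomorphically and has modulus at least $c(1+|j|)^\beta$. Since $\beta>1$, the product
$$\Gamma_t(w)=\prod_{j\in\mathbb Z}\Big(1-\frac w{z(t+j)}\Big)$$
converges, is holomorphic in $(t,w)$, and is bounded by $C\exp(C|w|^{1/\beta})$.

Fix $\alpha\in(1/\beta,1)$. As in (6.1),
$$\Big|\int\chi(2x)e^{wx}dx\Big|\le C\exp(|\operatorname{Re}w|-|w|^\alpha).$$
By the Paley–Wiener theorem there are nonzero functions $q_t(x)$, smooth in $(t,x)$ and supported in $|x|\le1$, such that
$$\int q_t(x)e^{wx}dx=\Gamma_t(w)\int\chi(2x)e^{wx}dx .$$
The right side vanishes at $w=z(t+j)$ for every integer $j$.

Define $F(x,t)=\Psi(t)q_t(x)$ for $0\le t\le1$, and extend it with period one in $t$. Its Fourier coefficients define a nonzero Schwartz function $f$ through (6.10), and $\Phi_f\equiv0$. Taking the real or imaginary part, we obtain a nonzero real $f$ with $Af=0$. After translating $f$ and $\sigma$ together, we may assume that $f(x_0)\ne0$.

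For small $c$, the laws of Section 6.3 with $m=0$ and $m=cf/f_0$ both belong to $\mathcal F$. They have different values of $m(x_0)$, and $Q_{cf}=Q_0$. ∎

## References

[1] Chen, X. and Reiss, M. (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory*, **27**, 497–521.

[2] Chichignoud, M., Hoang, V. H., Pham Ngoc, T. M. and Rivoirard, V. (2017). Adaptive wavelet multivariate regression with errors in variables. *Electron. J. Statist.*, **11**, 682–724.

[3] Comte, F. and Taupin, M.-L. (2007). Adaptive estimation in a nonparametric regression model with errors-in-variables. *Statist. Sinica*, **17**, 1065–1090.

[4] Delaigle, A., Fan, J. and Carroll, R. J. (2009). A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.*, **104**, 348–359.

[5] Delaigle, A. and Meister, A. (2007). Nonparametric regression estimation in the heteroscedastic errors-in-variables problem. *J. Amer. Statist. Assoc.*, **102**, 1416–1426.

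[6] Evdokimov, K. S. and Zeleneev, A. (2024). Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309.

[7] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900–1925. Preprint dated March 1990.

[8] Fattorini, H. O. and Russell, D. L. (1971). Exact controllability theorems for linear parabolic equations in one space dimension. *Arch. Rational Mech. Anal.*, **43**, 272–292.

[9] Hu, Y. and Schennach, S. M. (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, **76**, 195–216.

[10] Micu, S. and Zuazua, E. (2006). On the controllability of a fractional order parabolic equation. *SIAM J. Control Optim.*, **44**, 1950–1972.

[11] Nguyen, N. N. and Nguyen, X. (2026). Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836.

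[12] Sarkar, A., Mallick, B. K., Staudenmayer, J., Pati, D. and Carroll, R. J. (2014). Bayesian semiparametric density deconvolution in the presence of conditionally heteroscedastic measurement errors. *J. Comput. Graph. Statist.*, **23**, 1101–1125.

[13] Staudenmayer, J., Ruppert, D. and Buonaccorsi, J. P. (2008). Density estimation in the presence of heteroscedastic measurement error. *J. Amer. Statist. Assoc.*, **103**, 726–736.

[14] Thiam, B. (2026). Partial heteroscedastic deconvolution estimation in nonparametric regression. arXiv:2601.20341.

[15] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[16] Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific J. Math.*, **83**, 543–553.
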